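# The Price of Nonconvexity in Structured Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In ordinary sparse recovery, if $\ell_1$ minimization recovers every $k$-sparse vector, then so does $\ell_q$ minimization for every $q<1$. In this paper we ask what remains of this principle when sparsity is imposed through an analysis operator. It fails, even for the total variation of images, but the loss can be determined. For totally unimodular operators, which include the difference operators of all graphs, we prove that $\ell_p$-recovery of order $2k-1$ implies $\ell_q$-recovery of order $k$ whenever $0<q<p\le 1$, and that $2k-1$ is optimal. The comparison with $\ell_1$ extends to MCP and the logarithmic penalty, whereas SCAD and capped $\ell_1$ admit no comparison at any order. For general operators, the worst loss is of order $\chi^q$, where $\chi$ is the circuit imbalance of the operator.

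## 1 Introduction

Structured sparse learning starts from the linear model
$$y=X\beta+e,$$
where $X\in\mathbb R^{m\times d}$, $\|e\|_2\le\epsilon$, and $D\beta$ is sparse for a given analysis operator $D\in\mathbb R^{n\times d}$. Total variation (TV), the edge lasso and the fused lasso arise when $D$ takes differences along the edges of a graph. Given a concave penalty $\phi$, one estimates $\beta$ by
$$\min_\gamma\ \Phi(D\gamma)\quad\text{s.t.}\quad\|y-X\gamma\|_2\le\epsilon,\qquad\text{where }\Phi(z)=\sum_i\phi(|z_i|).\tag{1}$$
The choice $\phi(t)=t^q$ gives the $\ell_q$-analysis minimization.

Zhang, Qian and Zhang (2015) argued that this nonconvex method is never worse than the convex one. They showed that a null space property, the D-NSPq, passes from larger exponents to smaller ones. This compares two sufficient conditions. We ask about the methods themselves:

> Suppose we know only that $\ell_1$-analysis minimization recovers every $\beta$ with $\|D\beta\|_0\le K$ from the matrix $X$. Up to which sparsity must a nonconvex method succeed with the same matrix?

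Our contributions are the following.

- For totally unimodular $D$, the answer for $\ell_q$ is $\lceil K/2\rceil$. The factor two is attained on graphs for every pair of exponents. A constant fraction can be lost even on the two-dimensional grid.
- The same guarantee holds for every penalty with a convex derivative. In contrast, SCAD can fail on a signal with four jumps, however large $K$ is.
- For general $D$ and fixed $q$, the worst case is of order $K/\chi^q$. The circuit imbalance $\chi$ governs the loss, which is unbounded even among Parseval frames.

### 1.1 Related Work

Gribonval and Nielsen (2007) proved the lossless comparison for $D=I$, both between exponents and between $\ell_1$ and arbitrary concave penalties. This is the closest earlier result. Tran and Webster (2017) extended it to symmetric nonseparable penalties. Both works rest on the equivalence between recovery and the null space property, and both cover SCAD as well as MCP.

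For redundant $D$, Nam et al. (2013) characterized $\ell_1$-recovery by a condition involving the signs of $D\beta$. Aldroubi et al. (2012), Zhang et al. (2015) and Lin and Li (2016) gave sufficient conditions for $q<1$, of null space or restricted isometry type. Varma et al. (2019) studied SCAD and MCP for denoising on graphs. Our guarantees assume nothing about $X$ except that the method with the larger exponent succeeds.

Theorem 1 and Corollary 1 of Zhang et al. (2015) also state that the D-NSPq is necessary for recovery. That would make the comparison lossless for every $D$. Theorem 2 below shows that necessity fails at every exponent. Their sufficiency statement is unaffected.

## 2 Preliminaries

We write $x_+=\max(x,0)$ and $\Sigma_k=\{\beta:\|D\beta\|_0\le k\}$. The vector $D_Tv$ is the restriction of $Dv$ to the index set $T$, and $\sigma_k(z)_q$ is the $\ell_q$ error of the best $k$-term approximation of $z$. A *penalty* is a nonzero, continuous, nondecreasing, concave function on $[0,\infty)$ with $\phi(0)=0$.

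The matrix $X$ has *$\phi$-recovery of order $k$* if every $\beta\in\Sigma_k$ is the unique minimizer of (1) with $y=X\beta$ and $\epsilon=0$. Equivalently, $\mathrm{Null}(X)$ meets the set
$$\mathcal E_\phi(k)=\{v:\ \Phi(D(\beta+v))\le\Phi(D\beta)\text{ for some }\beta\in\Sigma_k\}$$
only at the origin. This set is invariant under $v\mapsto-v$. For $\phi(t)=t^p$ we write $\mathcal E_p(k)$ and speak of $\ell_p$-recovery.

If $S$ is the support of $D\beta$, the triangle inequality for $\|\cdot\|_p^p$ gives
$$\|D_Sv\|_p^p<\tfrac12\|Dv\|_p^p\quad\Longrightarrow\quad\|D(\beta+tv)\|_p>\|D\beta\|_p\ \text{ for all }t\ne0.\tag{2}$$
The D-NSPp of order $k$ requires the left-hand inequality for all nonzero $v\in\mathrm{Null}(X)$ and all $|S|\le k$.

**Definition 1.** Let $0<p\le1$. A penalty is *$p$-admissible* if
$$\phi(t)=\int_0^tw(u)\,pu^{p-1}\,du$$
for a nonconstant, nonincreasing, convex function $w:(0,\infty)\to[0,\infty)$.

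For example, $t^q$ is $p$-admissible when $q<p$. Every nonlinear penalty with a convex derivative is $1$-admissible. By convexity, $w$ is not constant on any interval $(0,\tau]$.

**Definition 2.** A nonzero vector of $\mathrm{Range}(D)$ is *elementary* if its support is minimal under inclusion. The *circuit imbalance* $\chi(D)$ is the largest ratio $|c_i/c_j|$ between nonzero entries of an elementary vector $c$.

A matrix is *totally unimodular* if all its minors lie in $\{0,\pm1\}$. Examples are the difference operator of a graph, with or without additional identity rows. We use three classical facts.

- **(F1)** $\chi(D)=1$ if and only if $\mathrm{Range}(D)$ is the range of a totally unimodular matrix (Ekbatani et al., 2021, Theorem 3.4 and Proposition 3.14).
- **(F2)** If $A$ is totally unimodular and $h$ is an integer vector, then $\{x:Ax\le h\}$ is the convex hull of its integer points (Hoffman and Kruskal; see Schrijver, 1986, Theorem 19.1).
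- **(F3)** Every $z\in\mathrm{Range}(D)$ is a finite sum of elementary vectors $c^j$ with $\sum_j|c^j_i|=|z_i|$ for all $i$ (Ekbatani et al., 2021, Lemma 2.1).

## 3 Main Results

This section states the comparison theorems and the examples that limit them. The theorems are proved in the Appendix.

### 3.1 Exact Recovery with Totally Unimodular Operators

**Theorem 1.** *Let $\chi(D)=1$, let $\phi$ be $p$-admissible, and let $k\ge1$. Then*
$$\mathcal E_\phi(k)\subseteq\mathcal E_p(2k-1).$$

Intersecting both sides with $\mathrm{Null}(X)$ gives the following result.

**Corollary 1.** *Under these assumptions, every matrix with $\ell_p$-recovery of order $2k-1$ has $\phi$-recovery of order $k$. In particular, it has $\ell_q$-recovery of order $k$ for every $q<p$.*

For graphs, the bound is independent of the size, the degrees and the condition number. It also compares sample complexities for every random ensemble: measurements that suffice for TV at order $2k-1$ suffice for nonconvex TV at order $k$. The order cannot be lowered by even one.

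**Theorem 2.** *For every $p$-admissible $\phi$ and every $k\ge2$, there are a connected simple graph and a matrix that has $\ell_p$-recovery of order $2k-2$ but does not have $\phi$-recovery of order $k$.*

**Remark 1.** Take $\phi(t)=t^q$. The matrix of Theorem 2 violates the D-NSPp of order $k$, since that property implies the D-NSPq and hence $\ell_q$-recovery. Thus the D-NSPp is not necessary for $\ell_p$-recovery.

A proportional loss also occurs for images, and with few measurements.

**Theorem 3.** *For $0<q<p\le1$ there is $\theta>0$ with the following property. Let $L$ be sufficiently large, $k=4L$ and $N\ge11L$. Let $D$ be the difference operator of the $N\times N$ grid. Then some matrix with $O(k\log N)$ rows has $\ell_p$-recovery of order $\lfloor(1+\theta)k\rfloor$, although $\ell_q$-analysis minimization fails on the indicator of an $L\times L$ square, which belongs to $\Sigma_k$.*

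### 3.2 Stable Recovery under Noise

Since Theorem 1 is an inclusion of sets, it also transfers noise bounds. Define
$$\nu_p(K)=\inf\{\|Xv\|_2/\|v\|_2:\ 0\ne v\in\mathcal E_p(K)\}.$$
The usual descent argument (Chandrasekaran et al., 2012) bounds the error of $\ell_p$-analysis minimization on $\Sigma_K$ by $2\epsilon/\nu_p(K)$.

**Corollary 2.** *Under the assumptions of Theorem 1, let $\beta\in\Sigma_k$ and $\nu_p(2k-1)>0$. Every feasible point $\hat\beta$ of (1) with $\Phi(D\hat\beta)\le\Phi(D\beta)$ satisfies*
$$\|\hat\beta-\beta\|_2\le\frac{2\epsilon}{\nu_p(2k-1)}.$$

Indeed, $v=\hat\beta-\beta$ lies in $\mathcal E_\phi(k)$ and $\|Xv\|_2\le2\epsilon$.

For $p=1$, exact recovery of order $K$ already implies $\nu_1(K)>0$. This is because $\mathcal E_1(K)$ is the finite union of the closed cones $\{v:\langle s,Dv\rangle+\|D_{\{i:s_i=0\}}v\|_1\le0\}$, where $s$ ranges over the sign vectors of $D\Sigma_K$.

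### 3.3 Dependence on the Penalty

Concavity alone does not suffice in Theorem 1.

**Theorem 4.** *Let $\phi$ be a penalty with $\phi'(0+)<\infty$. Suppose that it is differentiable at some $s,t>0$ and at $s+t$, with*
$$\phi'(s)+\phi'(t)>\phi'(0+)+\phi'(s+t).\tag{3}$$
*Then for every $K$ there are a connected simple graph, a matrix with $\ell_1$-recovery of order $K$, and a signal $\beta\in\Sigma_4$ that is not even a local minimizer of (1) with $y=X\beta$ and $\epsilon=0$.*

Table 1 applies Theorems 1, 2 and 4 to common penalties. For SCAD and capped $\ell_1$ with threshold $\lambda$, condition (3) holds at $s=t=3\lambda/4$. For $\arctan$ it holds at $s=t=1/2$.

**Table 1.** The least order of $\ell_1$-recovery that implies $\phi$-recovery of order $k\ge4$ on all graphs.

| Penalty | Order |
|---|---|
| $t^q$, $0<q<1$ | $2k-1$ |
| $\log(1+t/\lambda)$, $\ t/(t+\lambda)$, $\ 1-e^{-t/\lambda}$ | $2k-1$ |
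| MCP (Zhang, 2010) | $2k-1$ |
| SCAD (Fan and Li, 2001) | none |
| $\min(t,\lambda)$, $\ \arctan t$ | none |

The convexity assumption becomes necessary if one includes the shifted penalties $\phi_\varepsilon(t)=\phi(t+\varepsilon)-\phi(\varepsilon)$, $\varepsilon>0$, used in reweighted $\ell_1$ methods.

**Corollary 3.** *For a penalty that is continuously differentiable on $(0,\infty)$, the following are equivalent.*

1. *$\phi'$ is convex.*
2. *For every nonzero $\phi_\varepsilon$ and every $k$, $\ell_1$-recovery of order $2k-1$ implies $\phi_\varepsilon$-recovery of order $k$ on all graphs.*
3. *For every nonzero $\phi_\varepsilon$ there is $K$ such that $\ell_1$-recovery of order $K$ implies $\phi_\varepsilon$-recovery of order $4$ on all graphs.*

If $\phi'$ is convex, each nonzero $\phi_\varepsilon$ is linear or $1$-admissible, which gives the second statement and hence the third. Otherwise $\phi'$ is not midpoint convex, so some $\phi_\varepsilon$ satisfies (3) with $s=t$, and Theorem 4 refutes the third statement.

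### 3.4 General Analysis Operators

For arbitrary $D$, exact recovery at the larger exponent yields a null space property at the smaller one.

**Theorem 5.** *Let $0<q<p\le1$, $k\ge1$ and $\chi=\chi(D)$. Suppose that $X$ has $\ell_p$-recovery of order*
$$K\ge8\cdot48^{p/(p-q)}\,\chi^q\,k.$$
*Then $\|D_Tv\|_q^q<\frac12\|D_{T^c}v\|_q^q$ for all nonzero $v\in\mathrm{Null}(X)$ and $|T|\le k$. Hence $X$ has $\ell_q$-recovery of order $k$. Moreover, for every $\beta\in\mathbb R^d$, each noiseless $\ell_q$-analysis minimizer obeys*
$$\|D\hat\beta-D\beta\|_q^q\le6\,\sigma_k(D\beta)_q^q.$$

This covers weighted graphs, since row weights in $[1,\omega]$ give $\chi\le\omega$.

To state the converse, call $D'$ an *extension* of $D$ if it arises from the block diagonal matrix $\mathrm{diag}(D,1,1)$ by repeating rows. Extensions preserve the circuit imbalance.

**Theorem 6.** *Let $0<q<p\le1$, and let $D$ be any operator with $\chi=\chi(D)>1$. There is a sequence of extensions of $D$, with matrices that have $\ell_p$-recovery of order $K$ but not $\ell_q$-recovery of order $k$, such that $k\to\infty$ and*
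$$\lim\frac Kk>1+\max\{1,\ 2^{-p/(p-q)}\chi^q\}.$$

**Remark 2.** For fixed $q<p$, the order $\chi^q$ in Theorem 5 is therefore optimal. Also, the factor two is valid for all extensions of $D$ if and only if $\chi(D)=1$.

The condition number gives no control over the loss. Start from $D=(1,\chi)^T$, and multiply each extension $D'$ and its matrix $X$ on the right by $(D'^TD')^{-1/2}$. This change of variables turns the examples into Parseval frames.

## 4 Conclusion

We have compared nonconvex and convex analysis minimization through their actual recovery properties. On graphs, $\ell_q$ and every penalty with a convex derivative retain at least half of the sparsity range of TV, and this fraction is optimal. SCAD has no such guarantee. For general operators, the worst loss for $\ell_q$ is of order $\chi^q$.

These results concern uniform recovery by global minimizers, and the matrices in the counterexamples are specially constructed. We have not determined the best factor for the grid, or the best dependence on $p$ and $q$ in Theorem 5.

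# Appendix

## A The Proof of Theorem 1

The idea is to add one very large vector to both the signal and its competitor. This preserves their difference and removes the support of the added vector from the comparison. We choose that support by randomized rounding, a standard device for integral polyhedra (Bertsimas et al., 1999), and then average over the rounding scale.

**Lemma 1.** *If $\chi(D)=1$ and $z\in\mathrm{Range}(D)$, there is a random vector $R\in\mathrm{Range}(D)$, taking finitely many values, with $\mathbb P(R_i\ne0)=\min(1,|z_i|)$ for all $i$.*

*Proof.* By (F1) we may assume that $D$ is totally unimodular. Apply (F2) to $\{x:\lfloor z\rfloor\le Dx\le\lceil z\rceil\}$. This gives a random $R\in\mathrm{Range}(D)$ with $\mathbb ER=z$ and $R_i\in\{\lfloor z_i\rfloor,\lceil z_i\rceil\}$. If $|z_i|\ge1$, both values are nonzero. Otherwise $R_i\in\{0,\operatorname{sgn}z_i\}$, and its mean determines the probability. ∎

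**Lemma 2.** *Let $v\notin\mathcal E_p(K)$, $a=D\beta$ and $b=D(\beta+v)$. If $r\in\mathrm{Range}(D)$ and $|\operatorname{supp}a\cup\operatorname{supp}r|\le K$, then*
$$\sum_{i:\,r_i=0}(|a_i|^p-|b_i|^p)\le0,$$
*with strict inequality when $p=1$.*

*Proof.* By assumption, $f(M)=\|a+Mr\|_p^p-\|b+Mr\|_p^p<0$ for every real $M$. Consider the contribution of an index with $r_i\ne0$ to $\frac12(f(M)+f(-M))$. For $p<1$ it tends to zero as $M\to\infty$. For $p=1$ it is exactly zero for large $M$. ∎

Fix $\tau>0$. For $A,B\ge0$ define
$$\psi(A,B)=\begin{cases}w(B+\tau),&A>B,\\ w(\max(B,\tau)),&A\le B,\end{cases}\qquad\Delta=\int_0^\tau(w(u)-w(\tau))\,pu^{p-1}du>0,$$
and
$$I(A,B)=\phi(A)-\phi(B)-\psi(A,B)(A^p-B^p)=\int_B^A\big(w(u)-\psi(A,B)\big)\,pu^{p-1}du.$$

**Lemma 3.** *(a) $I(A,B)\le\Delta$. The inequality is strict if $B>0$ and either $p<1$ or $w(\tau)=0$.*

*(b) $I(0,B)\le-\Delta\min(1,B/\tau)$. The inequality is strict if $0<B<\tau$.*

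*Proof.* (a) If $A\le B$, monotonicity of $w$ gives $I(A,B)\le0<\Delta$. If $A>B$, the integrand is nonnegative up to $B+\tau$ and nonpositive afterwards. Hence
$$\begin{aligned}I(A,B)&\le\int_0^\tau\big(w(B+u)-w(B+\tau)\big)\,p(B+u)^{p-1}du\\&\le\int_0^\tau\big(w(u)-w(\tau)\big)\,p(B+u)^{p-1}du\le\Delta,\end{aligned}$$
where the second step uses convexity of $w$. Now let $B>0$. If $p<1$, the last step is strict. If $w(\tau)=0$, the first integral equals $\phi(\tau)-\phi(B)<\phi(\tau)=\Delta$.

(b) The case $B=0$ is trivial. The integrand defining $\Delta$ is continuous, nonincreasing and nonconstant on $(0,\tau]$. For $0<B<\tau$, its integral over $(0,B)$ therefore exceeds $\Delta B/\tau$, and this integral is $-I(0,B)$. For $B\ge\tau$ we have $-I(0,B)=\int_0^B(w(u)-w(B))pu^{p-1}du\ge\Delta$. ∎

*Proof of Theorem 1.* Suppose that $v\in\mathcal E_\phi(k)\setminus\mathcal E_p(2k-1)$. Choose $\beta\in\Sigma_k$ so that $a=D\beta$ and $b=D(\beta+v)$ satisfy $\Phi(a)\ge\Phi(b)$. Write $A_i=|a_i|$ and $B_i=|b_i|$.

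**Step 1: the base scale.** If $\|b\|_0\le2k-1$, then both $\beta$ and $\beta+v$ lie in $\Sigma_{2k-1}$. Comparing their $\ell_p$ objectives puts $v$ or $-v$ in $\mathcal E_p(2k-1)$, a contradiction. Thus $\|b\|_0\ge2k$.

Choose $T\supseteq\operatorname{supp}a$ with $|T|=k$. Since $b$ has at least $k$ nonzero entries outside $T$, there is a largest $\tau>0$ with
$$\sum_{i\notin T}\min(1,B_i/\tau)=k.\tag{4}$$
Let $J=\{i\notin T:B_i>\tau\}$ and $U=T^c\setminus J$. Then $|J|<k$, because otherwise $\tau$ could be increased in (4). Moreover, $\sum_{i\in U}B_i=\tau(k-|J|)$.

**Step 2: rounding at one scale.** Fix $t>0$ and apply Lemma 1 to $b/(\tau+t)$. The number $Y$ of nonzero entries of $R$ in $U$ has mean $(k-|J|)\tau/(\tau+t)$. By Markov's inequality, the event $G=\{Y<k-|J|\}$ has probability at least $t/(\tau+t)$. On $G$ we have $|T\cup\operatorname{supp}R|\le2k-1$.

Put $\pi_i=\mathbb P(R_i=0\mid G)$. Dividing the unconditional probabilities by $\mathbb P(G)$ gives $1-\pi_i\le B_i/t$ and $\pi_i\le(\tau+t-B_i)_+/t$. Thus
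$$\Big(1-\frac{B_i}t\Big)_+\le\pi_i\le\Big(1-\frac{(B_i-\tau)_+}t\Big)_+.$$
Set $x_i=B_i$ if $A_i>B_i$, and $x_i=(B_i-\tau)_+$ otherwise. Averaging Lemma 2 conditionally on $G$, we obtain
$$\sum_i\Big(1-\frac{x_i}t\Big)_+(A_i^p-B_i^p)\le\sum_i\pi_i(A_i^p-B_i^p)\le0.\tag{5}$$
The left-hand side is negative if $p=1$. The same conclusions about it hold for $t=\infty$, by Lemma 2 with $r=0$.

**Step 3: averaging over scales.** The function $g(x)=w(\tau+x)$ is nonnegative, nonincreasing and convex. It therefore has the classical Pólya representation
$$g(x)=\int_{(0,\infty]}(1-x/t)_+\,d\mu(t),\qquad x\ge0,$$
where $d\mu(t)=t\,dg'(t)$ on $(0,\infty)$ and $\mu(\{\infty\})=g(\infty)$. The measure $\mu$ is nonnegative, with total mass $w(\tau)$. Since $g(x_i)=\psi(A_i,B_i)$, integrating the left-hand side of (5) gives
$$S_1:=\sum_i\psi(A_i,B_i)(A_i^p-B_i^p)\le0.$$
This is strict if $p=1$ and $w(\tau)>0$.

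**Step 4: the remainder.** Apply Lemma 3(a) on $T$ and Lemma 3(b) outside $T$. By (4),
$$S_2:=\sum_iI(A_i,B_i)\le k\Delta-k\Delta=0.$$
This is strict if $p<1$ or $w(\tau)=0$. Indeed, if some $i\in T$ has $B_i>0$, then (a) is strict there. Otherwise $b$ has more than $k$ nonzero entries outside $T$. By (4), one of them satisfies $0<B_i<\tau$, and (b) is strict there.

In every case $\Phi(a)-\Phi(b)=S_1+S_2<0$, a contradiction. ∎

## B The Proof of Theorem 2

As in Davies and Gribonval (2009), we construct a matrix by prescribing a null vector.

Take four disjoint cliques $C_0,\dots,C_3$, each on $2k$ vertices. Join $C_0$ to $C_1,C_2,C_3$ by matchings of sizes $k$, $k-1$ and $2k-1$, respectively. Put $h=(k/(k-1))^{1/p}$.

The ratio $\phi(t)/t^p$ is the mean of $w$ on $(0,t)$ with respect to $pu^{p-1}du$, so it is strictly decreasing. Hence $(k-1)\phi(h)<k\phi(1)$, and for small $\eta>0$,
$$(k-1)\phi(h)+(2k-1)\phi(\eta)<k\phi(1).$$
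Let $\beta=\mathbf 1_{C_1}$, $\gamma=h\mathbf 1_{C_2}+\eta\mathbf 1_{C_3}$ and $v=\gamma-\beta$. Choose $X$ with $\mathrm{Null}(X)=\mathbb Rv$. Then $\beta\in\Sigma_k$ is not recovered by $\phi$.

A nonconstant signal on a clique has at least $2k-1$ nonzero differences. Thus each signal in $\Sigma_{2k-2}$ is constant on every clique, and the support $S$ of its differences is empty, the first matching, or the second matching. In each case
$$\|D_Sv\|_p^p\le k<\tfrac12\big(2k+(2k-1)\eta^p\big)=\tfrac12\|Dv\|_p^p.$$
By (2), $X$ has $\ell_p$-recovery of order $2k-2$. ∎

## C The Proof of Theorem 3

**Construction.** Let $\eta=(15/16)^{1/p}$. Choose $h>1$ large, and then $0<\theta<h^{-p}/32$ small, so that
$$h^{q-p}/8+(1+\theta)\eta^q<1.\tag{6}$$
Put $K=\lfloor(1+\theta)k\rfloor$. Take squares $Q_0,Q_1,Q_2$ with sides
$$L_0=L,\qquad L_1=\lceil h^{-p}L/8\rceil,\qquad L_2=\lfloor(1+\theta)L\rfloor+1.$$
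Place them along the diagonal so that they share no row or column, leaving a margin of at least $K+1$ lines on each side of the grid. This is possible for large $L$ and $N\ge11L$.

Let $\beta=\mathbf 1_{Q_0}$, $\gamma=h\mathbf 1_{Q_1}+\eta\mathbf 1_{Q_2}$ and $v=\gamma-\beta$. By (6), $\|D\gamma\|_q^q<k=\|D\beta\|_q^q$ for large $L$. Also,
$$\tfrac12\|Dv\|_p^p\ge\tfrac k2\big(1+\tfrac18+\tfrac{15}{16}\big)=\tfrac{33}{32}k.\tag{7}$$

**Counting boundary edges.** Let $\beta'\in\Sigma_K$ and $S=\operatorname{supp}D\beta'$. In each of the four margins, $\beta'$ is constant along some entire line. These lines cross, so they carry a common value, which we call the background.

Let $c_j$ count the horizontal edges of $S$ in the rows meeting $Q_j$ together with the vertical edges of $S$ in the columns meeting $Q_j$. Then $c_0+c_1+c_2\le K$. Let $m_j\le c_j$ count the boundary edges of $Q_j$ that lie in $S$. We claim that
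$$c_j<4L_j\quad\Longrightarrow\quad m_j\le\tfrac56c_j.\tag{8}$$

Each line through $Q_j$ takes the background value on both sides of $Q_j$. So if it contains a boundary edge belonging to $S$, it contains at least two edges of $S$. Call the line *full* if its edges in $S$ are exactly its two boundary edges. In any other line, at most two thirds of the edges in $S$ are boundary edges. This proves (8) when no line is full.

Suppose that a row is full; the case of a column is symmetric. Then $\beta'$ differs from the background on all $L_j$ pixels of $Q_j$ in that row. The columns therefore contribute at least $2L_j>c_j/2$ edges to $c_j$. No column is full, since otherwise the rows would also contribute at least $2L_j$. Hence $m_j\le c_j-\frac13\cdot\frac{c_j}2$, which proves (8).

If $c_0\ge k$, then $c_1+c_2\le\theta k$, and
$$\|D_Sv\|_p^p\le k+\theta kh^p<\tfrac{33}{32}k.$$
If $c_0<k$, then (8) applies to $Q_0$. It also applies to $Q_2$, because $c_2\le K<4L_2$. For large $L$ we get
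$$\|D_Sv\|_p^p\le\tfrac56K+4L_1h^p\le\tfrac{63}{64}k+4h^p<\tfrac{33}{32}k.$$
By (7), the hypothesis of (2) holds for every $\beta'\in\Sigma_K$.

**The measurements.** There is a matrix $\Psi$ with $O(k\log N)$ rows that has the ordinary $\ell_1$ null space property of order $4k$ (Foucart and Rauhut, 2013, Chapter 9). It then has the $\ell_p$ null space property as well (Gribonval and Nielsen, 2007). Let $X_0$ consist of $\Psi D$ and a row of ones. By (2), $X_0$ has $\ell_p$-recovery of order $4k$.

Put $X=PX_0$, where $P$ is the orthogonal projection onto $(X_0v)^\perp$. Then $\mathrm{Null}(X)=\mathbb Rv+\mathrm{Null}(X_0)$, so $\ell_q$-analysis minimization fails on $\beta$. For large $L$ we have $K+\|Dv\|_0\le4k$. Hence, for $\beta'\in\Sigma_K$, $t\in\mathbb R$ and $u\in\mathrm{Null}(X_0)$,
$$\|D(\beta'+tv+u)\|_p\ge\|D(\beta'+tv)\|_p\ge\|D\beta'\|_p.$$
At least one inequality is strict unless $u=0$ and $t=0$. ∎

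## D The Proof of Theorem 4

Normalize $\phi'(0+)=1$. Put
$$\rho=\phi'(s)+\phi'(t)-\phi'(s+t)-1\in(0,1],\qquad M=K+2,\qquad H=3M-1-\rho/2.$$
Join two cliques $C_0,C_3$, each on $M$ vertices, by a perfect matching. Add a path $x_0x_1x_2x_3$, where $x_0\in C_0$, $x_3\in C_3$, and $x_1,x_2$ are new vertices. Attach one more vertex $x_4$ to $x_0$. Listing values on $(C_0,x_1,x_2,C_3,x_4)$, define
$$v=(0,1,2,3,H),\qquad\beta=(0,s,s+t,0,\delta),$$
where $\delta>0$ is a point at which $\phi$ is differentiable. Then $\beta\in\Sigma_4$. Choose $X$ with $\mathrm{Null}(X)=\mathbb Rv$.

Every $\beta'\in\Sigma_K$ is constant on $C_0\cup C_3$, so its three increments along the path sum to zero. For $\zeta\ne0$, one of these increments is zero or has the sign of $\zeta$. Therefore
$$\|D(\beta'+\zeta v)\|_1-\|D\beta'\|_1\ge|\zeta|(1-2-H+3M)=|\zeta|\rho/2>0.$$
This proves $\ell_1$-recovery of order $K$.

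The right derivative of $\zeta\mapsto\Phi(D(\beta-\zeta v))$ at zero is
$$-\phi'(s)-\phi'(t)+\phi'(s+t)-H\phi'(\delta)+3M=-\rho/2+H(1-\phi'(\delta)).$$
It is negative for small $\delta$, so $\beta$ is not a local minimizer. ∎

## E The Proof of Theorem 5

We sparsify a null vector by sampling its elementary components, in the manner of Maurey's empirical method.

Suppose that the first assertion fails for some $v$ and $T$, and put $z=Dv$. Since the zero signal is uniquely recovered, $z\ne0$. Scale $v$ so that $\|z_T\|_q^q=k$. Then $\|z\|_q^q\le3k$, and Hölder's inequality gives $\|z\|_p^p\ge k$.

Set $h=48^{-1/(p-q)}$ and $\tau=64^{-1/p}h$. Write $z=\sum_jc^j$ as in (F3). Take independent Bernoulli variables $\xi_j$ with means $\pi_j=\min(1,\|c^j\|_\infty/\tau)$, and let
$$R=\sum_j\xi_jc^j/\pi_j\in\mathrm{Range}(D).$$
Then $\mathbb ER=z$, $\mathbb E|R_i-z_i|\le2|z_i|$, and
$$\operatorname{Var}R_i=\sum_j(\pi_j^{-1}-1)(c^j_i)^2\le\tau|z_i|.$$
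By Jensen's inequality,
$$\mathbb E|R_i-z_i|^p\le\begin{cases}(\tau|z_i|)^{p/2}\le|z_i|^p/8,&|z_i|\ge h,\\ 2|z_i|^p\le|z_i|^q/24,&|z_i|<h.\end{cases}$$
Summing gives $\mathbb E\|R-z\|_p^p\le\|z\|_p^p/8+k/8\le\|z\|_p^p/4$.

Whenever $c^j_i\ne0$, we have $\|c^j\|_\infty\le\chi|c^j_i|$. Thus $\mathbb P(R_i\ne0)\le\min(1,\chi|z_i|/\tau)\le(\chi|z_i|/\tau)^q$, and
$$\mathbb E\|R\|_0\le3k\chi^q\tau^{-q}\le4\cdot48^{p/(p-q)}\chi^qk\le K/2.$$

By Markov's inequality, each of the events $\|R\|_0>K$ and $\|R-z\|_p^p>\frac12\|z\|_p^p$ has probability less than $1/2$. Choose a realization $R=D\beta'$ avoiding both. Then $\beta'\in\Sigma_K$ and
$$\|D(\beta'-v)\|_p^p=\|R-z\|_p^p\le\|z\|_p^p-\|R-z\|_p^p\le\|D\beta'\|_p^p.$$
This contradicts $\ell_p$-recovery of order $K$ and proves the first assertion. Exact $\ell_q$-recovery follows from (2).

For the error bound, let $v=\hat\beta-\beta$, and let $T$ index the $k$ largest entries of $|D\beta|$. Minimality gives $\|D_{T^c}v\|_q^q\le\|D_Tv\|_q^q+2\sigma_k(D\beta)_q^q$. Combined with $\|D_Tv\|_q^q\le\frac12\|D_{T^c}v\|_q^q$, this yields $\|Dv\|_q^q\le6\sigma_k(D\beta)_q^q$. ∎

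## F The Proof of Theorem 6

Choose an elementary vector $c=D\gamma_0$ with one entry of modulus $\chi$ and one of modulus $1$. Take $N$ copies of the first corresponding row and $\lceil\chi^qN\rceil$ copies of the second. Let $b$ be the resulting image of $\gamma_0$. As $N\to\infty$,
$$\|b\|_0\sim(1+\chi^q)N,\qquad\|b\|_q^q\sim2\chi^qN,\qquad\|b\|_p^p\sim(\chi^p+\chi^q)N.$$
Define
$$k=\big\lfloor(\|b\|_q/\|b\|_p)^{pq/(p-q)}\big\rfloor+1,\qquad K=k+\|b\|_0-1.$$
Then $k\to\infty$ and $K/k\to1+\Lambda$, where
$$\Lambda=2^{-p/(p-q)}(1+\chi^q)(1+\chi^{q-p})^{q/(p-q)}.$$
Clearly $\Lambda>2^{-p/(p-q)}\chi^q$. Applying $1+x>2\sqrt x$ for $x\neq1$ to both parentheses shows that $\Lambda>1$.

To complete the extension $D'$, take $K+1$ copies of every row of $D$ outside $\operatorname{supp}c$. Take $k$ and $K+1$ copies, respectively, of the last two rows of $\mathrm{diag}(D,1,1)$. Define $h>0$ by $kh^p=\|b\|_p^p$, and put
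$$\beta=(0,h,0),\qquad\gamma=(\gamma_0,0,\eta),\qquad v=\gamma-\beta.$$
Choose $X$ with $\mathrm{Null}(X)=\mathbb Rv$. By the choice of $k$,
$$\|D'\beta\|_q^q=k^{1-q/p}\|b\|_p^q>\|b\|_q^q.$$
Hence $\|D'\gamma\|_q<\|D'\beta\|_q$ for small $\eta>0$, and $\ell_q$-recovery of order $k$ fails.

Finally, let $S=\operatorname{supp}D'\beta'$ have at most $K$ elements. It avoids every row that has $K+1$ copies. Since $c$ is elementary, the part of $S$ in the first block is empty or is all of $\operatorname{supp}b$. Since $k+\|b\|_0>K$, the set $S$ cannot contain both $\operatorname{supp}b$ and the block of $k$ equal rows. Therefore
$$\|D'_Sv\|_p^p\le\|b\|_p^p<\tfrac12\big(2\|b\|_p^p+(K+1)\eta^p\big)=\tfrac12\|D'v\|_p^p.$$
By (2), $X$ has $\ell_p$-recovery of order $K$. ∎
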